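\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\R{{\bf R}}
\def\H{{\bf H}}
\def\L{{\bf L}}
\def\jj{{\bf j}}
\def\Chi{{\bf 1}}
\def\d{\mathrm{d}}
\def\bbr{{\mathbb R}}
\newcommand\cA{{\cal A}}
\newcommand\cE{{\cal E}}
\newcommand\cG{{\cal G}}
\newcommand\cN{{\cal N}}
\newcommand\cQ{{\cal Q}}
\newcommand\cR{{\cal R}}
\newcommand\us{\underline{\sigma}}
\newcommand\os{\overline{\sigma}}
\newcommand\ve{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Sharp bounds for the uniform improvement of weighted least squares estimates in a L\'evy nonparametric regression}
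\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic function is observed on $[0,n]$ in a L\'evy noise of unknown law with a nondegenerate Brownian part. We study the largest amount by which an arbitrary estimator can reduce the quadratic risk of a weighted least squares estimate, uniformly over the noise laws and over a set of signals. We find the exact exponential rate of this amount for $p\ge2$ fixed weights in $(0,1)$ and for every closed bounded set that is stable under projection on the first $p$ trigonometric functions. The rate is the infimum of an explicit quadratic form outside the set. For convex sets the result is non-asymptotic and allows $p$ to grow. In particular, on a fixed $\L_2$ ball and with fixed noise bounds, a Pinsker filter of order $\beta\ge1$ with an integer bandwidth of the efficient order can be improved by at most $\exp(-c\,n^{(\beta+1)/(2\beta+1)})$. The polynomial improvement of Pchelintsev, Pchelintsev and Pergamenshchikov is therefore due to their unit weights. For their weights with fixed parameters we show that it is asymptotically the best possible. Finally, for corrections of the first Fourier coefficient which depend on this coefficient alone, jumps of vanishing variance can change the exponent, and we compute its new value.
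\end{abstract}

{\bf AMS (2020) Subject Classification: primary 62G08; secondary 62C15, 62C20}

\section{Introduction}

Let a $1$-periodic function $S$ be observed through the process
\begin{equation}\label{model}
\d y_t=S(t)\,\d t+\d\xi_t\,,\qquad 0\le t\le n\,,
\end{equation}
where $\xi$ is a centred L\'evy process whose Brownian part has variance at least $\us$ per unit time. The usual estimate of $S$ multiplies the empirical Fourier coefficients by weights $\lambda_j\in[0,1]$. With the weights of Pinsker \cite{Pinsker} it is asymptotically minimax on a Sobolev ball.

Pchelintsev, Pchelintsev and Pergamenshchikov \cite{PPP} assume that the first $d$ weights are equal to one and shrink the corresponding coefficients. By their Theorem 3.2, this lowers the risk, for all noise laws in their class and all $S$ with $\|S\|\le r$, by at least a quantity $c_n^2\approx(d\us/(nr))^2$. Two questions arise. Can another estimator guarantee more? What can be guaranteed when no weight is equal to one, as for the original Pinsker filter?

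For unit weights, Gaussian noise and fixed dimension, the first question is that of the second order minimax risk for a bounded normal mean. It was solved by Levit \cite{Levit}, Berkhin and Levit \cite{BL} and Bickel \cite{Bickel} in terms of a Dirichlet eigenvalue. For weights below one the results known to us are qualitative. In Gaussian noise the linear estimate is admissible on the whole space (Cohen \cite{Cohen}) and inadmissible on every bounded set (see the review \cite{MS}). To see what the standard arguments give, take one weight $\lambda\in(0,1)$ and the interval $[-r,r]$, and write the best uniform improvement as $\exp(-c\,nr^2/\us)$. The method of Blyth \cite{Blyth} with a truncated conjugate prior gives $c\ge(1-\lambda)/(2\lambda)$ in the limit. Projection on the interval gives $c\le1/(2\lambda^2)$.

We show that neither bound is sharp. The true constant is
\begin{equation}\label{Ups}
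\Upsilon(\lambda)=\frac1{2\lambda}\sqrt{\frac{1-\lambda}{1+\lambda}}\;\arcosh\frac1\lambda\,,
\end{equation}
and the same function solves the problem for sets of any shape. For $p\ge2$ fixed weights in $(0,1)$ and any compact set $K\subset\bbr^p$ of Fourier coefficients, the best improvement $\Delta_n$ in the model \eqref{model} satisfies
\begin{equation}\label{intro}
\lim_{n\to\infty}\frac{\us}{n}\ln\Delta_n=-\inf_{\theta\notin K}\,\sum_{j=1}^p\Upsilon(\lambda_j)\,\theta_j^2\,.
\end{equation}
Neither convexity nor symmetry is needed. For convex sets we bound the remainder explicitly in $p$ and $n$, which answers the second question for Pinsker filters. We also answer the first one: for the weights of \cite{PPP} with fixed parameters, $\Delta_n/c_n^2\to1$. This part carries the method of \cite{BL,Bickel,Levit} over to L\'evy noise and growing dimension. Lastly, an estimator which only changes the first coefficient, by a function of that coefficient, faces the larger constant $(1-\lambda)/(2\lambda^2)$ as soon as jumps of relative variance much larger than $\us/n$ are allowed.

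By the identity of Brown \cite{Brown}, \eqref{intro} measures how well a Gaussian density can be approximated, in relative Fisher information, by Gaussian mixtures with centres in $K$. The closest earlier work concerns mutual information. Polyanskiy and Wu \cite[Theorem 4]{PW} bounded the capacity lost by confining a Gaussian channel input to an interval between two exponentials with different exponents. The optimal input for that channel is studied in \cite{Heat}. We borrow three ideas. Matching moments in order to approximate a Gaussian mixture is used by Wu and Verd\'u \cite{WV}. The expansion of a Gaussian kernel in rescaled Hermite functions is standard in kernel quadrature (see \cite{KOG} and its references). The principle that a weighted polynomial is negligible outside a bounded region is due to Mhaskar and Saff \cite{MhS}.

Section \ref{sec:Mod} defines the noise class and the improvement. The main results are in Section \ref{sec:Imp}. Section \ref{sec:Pin} treats Pinsker weights, and Section \ref{sec:Jum} the effect of the jumps. Sections \ref{sec:Red} and \ref{sec:Gau} reduce the problem to a Gaussian one and solve the latter. The theorems are proved in Section \ref{sec:Prf}, and the Appendix contains a lemma on Hermite polynomials.

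\section{Noise process model}\label{sec:Mod}

As in \cite{PPP}, the noise is $\xi_t=\sigma_1w_t+\sigma_2z_t$. Here $w$ is a Brownian motion and $z$ is an independent compensated pure jump L\'evy process, whose L\'evy measure $\Pi$ satisfies $\int x^2\,\Pi(\d x)=1$ and $\int x^6\,\Pi(\d x)<\infty$. The numbers $\sigma_1>0$, $\sigma_2\ge0$ and the measure $\Pi$ are unknown. We write $\cQ_n$ for the family of all such noise laws with
$$
\us\le\sigma_1^2\quad\mbox{and}\quad\sigma_1^2+\sigma_2^2\le\os\,.
$$
The bounds are known and may depend on the integer $n\ge3$. Throughout we assume that
\begin{equation}\label{bounds}
n^{-1/2}\le\us\le\os\le n^{1/2}\,,\qquad\mbox{and we set}\qquad N=n/\us\,.
\end{equation}

Let $(\phi_j)_{j\ge1}$ be the trigonometric basis of $\L_2[0,1]$, with $\phi_1\equiv1$, and let $\theta_j=(S,\phi_j)$. For $\lambda=(\lambda_1,\dots,\lambda_p)\in[0,1]^p$ the weighted least squares estimate is
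$$
\wh S_\lambda=\sum_{j=1}^p\lambda_j\wh\theta_j\phi_j\,,\qquad
\wh\theta_j=\frac1n\int_0^n\phi_j(t)\,\d y_t\,.
$$
Let $\cR_Q(\wt S,S)=\E_{Q,S}\|\wt S-S\|^2$. We define the best uniform improvement of $\wh S_\lambda$ on a set $\Theta\subset\L_2[0,1]$ by
\begin{equation}\label{Delta}
\Delta_n(\lambda,\Theta)=\sup_{\wt S}\,\inf_{Q\in\cQ_n}\,\inf_{S\in\Theta}
\left(\cR_Q(\wh S_\lambda,S)-\cR_Q(\wt S,S)\right),
\end{equation}
where $\wt S$ ranges over all measurable functions of $(y_t)_{0\le t\le n}$. For the ball $\Theta_r=\{\|S\|\le r\}$ and $\lambda_1=\dots=\lambda_d=1$, Theorem 3.2 of \cite{PPP} reads
\begin{equation}\label{cn}
\Delta_n(\lambda,\Theta_r)\ge c_n^2\,,\qquad c_n=\frac{(d-1)\us}{\bigl(r+\sqrt{d\os/n}\bigr)n}\,.
\end{equation}

\section{Improved estimation}\label{sec:Imp}

We use the following conditions.

\medskip
\noindent$\H_1)$ {\em One has $2\le p\le n$ and $1/n\le\lambda_j\le1-1/n$ for $1\le j\le p$.}

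\medskip
\noindent$\H_2)$ {\em The set $\Theta$ is nonempty and closed, $\|S\|\le n$ on $\Theta$, and $\sum_{j\le p}\theta_j\phi_j\in\Theta$ for every $S\in\Theta$.}

\medskip
\noindent The last requirement holds for balls, ellipsoids and hyperrectangles centred at zero with axes $\phi_j$, and for every subset of the span of $\phi_1,\dots,\phi_p$. With $\Upsilon$ from \eqref{Ups} we set
$$
K_\Theta=\Bigl\{\theta\in\bbr^p:\ \sum_{j=1}^p\theta_j\phi_j\in\Theta\Bigr\},\quad
I(\theta)=\sum_{j=1}^p\Upsilon(\lambda_j)\theta_j^2\,,\quad
J(\lambda,\Theta)=\inf_{\theta\notin K_\Theta}I(\theta)\,.
$$

\begin{theorem}\label{Th1}
Fix $p\ge2$, $\lambda\in(0,1)^p$ and a set $\Theta$ satisfying $\H_2)$ for large $n$. Then
$$
\lim_{n\to\infty}N^{-1}\ln\Delta_n(\lambda,\Theta)=-J(\lambda,\Theta)\,.
$$
\end{theorem}

In the next theorem the dimension, the weights and the set may depend on $n$.

\begin{theorem}\label{Th2}
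There is an absolute constant $C$ with the following property. If $\H_1)$ and $\H_2)$ hold and $\Theta$ is convex, then
$$
\bigl|\ln\Delta_n(\lambda,\Theta)+L\bigr|\le C\bigl(L^{1/3}M^{2/3}+M\bigr),
$$
where $L=NJ(\lambda,\Theta)$ and $M=p\ln^2n$.
\end{theorem}

\begin{remark}
Only the excluded points nearest to zero in the metric $I$ matter. Take a large ball in $\bbr^p$ and remove a small open ball around a point $\theta^0$. As the radius of the hole decreases, the exponent tends to $I(\theta^0)$. This is also the exponent obtained by removing the whole region $\{I>I(\theta^0)\}$.
\end{remark}

\begin{remark}
The upper bounds on $\Delta_n$ already hold for Gaussian noise of known variance $\us$. The estimators giving the lower bounds use the whole trajectory and depend on $\Theta$. They are obtained from a minimax theorem, not in closed form.
\end{remark}

\section{Pinsker weights}\label{sec:Pin}

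Consider first the filter without unit weights,
\begin{equation}\label{pinsker}
\lambda_j=1-(j/\omega)^\beta\,,\qquad1\le j\le p=\omega-1\,,
\end{equation}
where $\beta\ge1$ is fixed and $\omega=\omega_n\to\infty$ is an integer. For an integer $k\ge1$ let $W_{k,r}=\{\sum_ja_j\theta_j^2\le r\}$ be the Sobolev ball, where $a_j=1+\sum_{i=1}^k(2\pi[j/2])^{2i}$.

\begin{corollary}\label{Co}
Let $\us$, $\os$ and $r>0$ be fixed, and let $\lambda$ be given by \eqref{pinsker}.

{\rm(i)} If $\omega^{\beta+1}\ln^2n=o(n)$, then
$$
\ln\Delta_n(\lambda,\Theta_r)\sim-\frac{r^2n}{2\us\,\omega^\beta}\,.
$$

{\rm(ii)} If $\beta<2k$ and $\omega^{2k+1}\ln^2n=o(n)$, then
$$
\ln\Delta_n(\lambda,W_{k,r})\sim-\frac{rn}{\us\,(\pi\omega)^{2k}}\,\min_{0<x<1}\frac{\Upsilon(1-x^\beta)}{x^{2k}}\,.
$$
\end{corollary}

Part (i) covers the efficient order $\omega\asymp n^{1/(2\beta+1)}$, for which $-\ln\Delta_n\asymp n^{(\beta+1)/(2\beta+1)}$. Part (ii) concerns filters which oversmooth on $W_{k,r}$.

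Now we allow unit weights. Let $\jj_d$ be the first positive zero of the Bessel function $J_{d/2-1}$. Recall that $\jj_d\ge\pi/2$ and that $\jj_d\sim d/2$ as $d\to\infty$ \cite[Chapter XV]{Watson}.

\begin{theorem}\label{Th3}
Let $\lambda_1=\dots=\lambda_d=1$ with $d\ge1$, and let $\lambda_j<1$ for $d<j\le p$. The weights and the radius $r$ may depend on $n$. Put $A=r\sqrt N$ and $T=\sum_{j>d}\lambda_j/(1-\lambda_j)$. If $d=o(A)$ and $T\ln A=o(A^2)$, then
$$
\Delta_n(\lambda,\Theta_r)\sim\frac{4\,\jj_d^2\,\us^2}{n^2r^2}\,.
$$
\end{theorem}

\begin{remark}\label{Re.PPP}
The weights in \cite{PPP} are equal to one for $j\le d=[\omega/\ln(n+1)]$ and to $1-(j/\omega)^\beta$ for $d<j\le\omega$, where $\omega=(cn/\os)^{1/(2\beta+1)}$. Fix $\beta\ge1$ and $c>0$, and let $\us$, $\os$ and $r$ be $n^{o(1)}$, as in that paper. Then $A=n^{1/2+o(1)}$ and $d\to\infty$, while $d$ and $T\le\omega\ln^\beta(n+1)$ are at most $n^{1/3+o(1)}$. Theorem \ref{Th3} gives
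$$
\lim_{n\to\infty}\Delta_n(\lambda,\Theta_r)/c_n^2=1\,.
$$
Thus \eqref{cn} is asymptotically sharp. By Corollary \ref{Co}\,(i), the polynomial gain disappears when the first $d$ weights are given their Pinsker values, although these differ from one by at most $\ln^{-\beta}(n+1)$.
\end{remark}

\section{The effect of the jumps}\label{sec:Jum}

The jumps do not affect the exponent in Theorem \ref{Th1}, because they are visible in the trajectory. This can fail for estimators which do not use them. Let $\Delta_n^\circ(\lambda,\Theta)$ be defined by \eqref{Delta} with the supremum restricted to the estimators $\wh S_\lambda-g(\wh\theta_1)\phi_1$, where $g$ is measurable.

\begin{theorem}\label{Th4}
Fix $\lambda_1\in(0,1)$ and $r>0$. Then
$$
\lim_{n\to\infty}\frac{-\ln\Delta_n^\circ(\lambda,\Theta_r)}{Nr^2}=
\begin{cases}
\Upsilon(\lambda_1)&\mbox{if }\ \os=\us\,,\\[2mm]
\dfrac{1-\lambda_1}{2\lambda_1^2}&\mbox{if }\ N(\os/\us-1)\to\infty\,.
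\end{cases}
$$
The second limit is unchanged if $\cQ_n$ is restricted to the laws with $\sigma_1^2=\us$.
\end{theorem}

\begin{remark}
If $\cosh t=1/\lambda$, then $\Upsilon(\lambda)=(1-\lambda)(2\lambda)^{-1}\,t\coth t$. Since $1<t\coth t<\cosh t$,
\begin{equation}\label{chain}
\frac{1-\lambda}{2\lambda}<\Upsilon(\lambda)<\frac{1-\lambda}{2\lambda^2}<\frac1{2\lambda^2}\,.
\end{equation}
At $\lambda=1/2$ these numbers are $0.5$, $0.760\ldots$, $1$ and $2$. Suppose that $\lambda_1$ is the largest weight. Then corrections of the first coefficient reach the exponent of Theorem \ref{Th1} in Gaussian noise of known variance, but miss it in the presence of jumps, even when the relative variance of the jumps tends to zero.
\end{remark}

\section{Reduction to a Gaussian model}\label{sec:Red}

Let $X=\theta+W$, where $W$ is standard Gaussian in $\bbr^p$, and write $\lambda X=(\lambda_jX_j)_{j\le p}$. For a rule $\delta:\bbr^p\to\bbr^p$ and a nonempty set $K\subset\bbr^p$ put
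$$
\cG(\delta,\theta)=\E_\theta|\lambda X-\theta|^2-\E_\theta|\delta(X)-\theta|^2\,,\qquad
G(K)=\sup_\delta\inf_{\theta\in K}\cG(\delta,\theta)\,.
$$
If $K$ lies in a ball, it suffices to consider rules with values in that ball, since projection does not increase the loss. For such rules the gain $\cG(\delta,\cdot)$ is continuous.

\begin{proposition}\label{Pr.red}
For any weights and any $\Theta$ with $K_\Theta\ne\emptyset$,
\begin{equation}\label{red1}
\Delta_n(\lambda,\Theta)\le N^{-1}G(\sqrt NK_\Theta)\,.
\end{equation}
Under $\H_1)$ and $\H_2)$,
\begin{equation}\label{red2}
\Delta_n(\lambda,\Theta)\ge\frac{G_*}{4n^6N}\,,\qquad G_*=\inf_{n/\os\le s\le N}G(\sqrt sK_\Theta)\,.
\end{equation}
\end{proposition}

\begin{proof}
Take $\sigma_1^2=\us$, $\sigma_2=0$ and $S$ in the span of $\phi_1,\dots,\phi_p$. Then $(\wh\theta_j)_{j\le p}$ is sufficient, and the Rao--Blackwell theorem gives \eqref{red1}.

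For \eqref{red2} we may assume that $G_*>0$. For $j\ge2$ put
$$
\check\theta_j=\wh\theta_j-\frac1n\lim_{l\to\infty}\sum_{0<t\le n}\phi_j(t)\,(y_t-y_{t-})\,\Chi_{\{|y_t-y_{t-}|>1/l\}}\,.
$$
Since $\int_0^n\phi_j\,\d t=0$, these sums have zero compensator. They form a martingale in $l$ which is bounded in $\L_2$ and converges a.s.\ to $\sigma_2\int_0^n\phi_j\,\d z$. Hence $\check\theta_j=\theta_j+\sigma_1n^{-1/2}W_j$, where the variables $W_j=n^{-1/2}\int_0^n\phi_j\,\d w$, $j\ge1$, are independent $\cN(0,1)$. Moreover $\sigma_1^2=\lim_l(n/l)\sum_{j=2}^{l}\check\theta_j^2$ a.s. So $s=n/\sigma_1^2\in[n/\os,N]$ is observed, and so is
$$
Y=\sqrt s\,(\wh\theta_1,\check\theta_2,\dots,\check\theta_p)=\vartheta+W+(Z,0,\dots,0)\,.
$$
Here $\vartheta\in\sqrt sK_\Theta$ by $\H_2)$, and $Z$ is centred, independent of $W$, and has variance $\varsigma=\sigma_2^2/\sigma_1^2$. Note that $|\vartheta|\le n^2$.

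For each $s$ there is a rule $\delta$ with $|\delta|\le n^2$ whose minimal gain on $\sqrt sK_\Theta$ exceeds $G_*/2$. By continuity the same rule serves a neighbourhood of $s$. Thus finitely many rules suffice, and $\delta$ can be chosen measurably in $s$.

We now compare risks after removing the common term $\sum_{j>p}\theta_j^2$ and multiplying by $s$. Let $R_0=\E|\lambda(\vartheta+W)-\vartheta|^2$. The estimate $\wh S_\lambda$ has risk $R_0+\varsigma\sum_j\lambda_j^2$, and $\lambda Y$ has risk $R_0+\varsigma\lambda_1^2$. The second derivative of
$$
v\mapsto\E|\delta(\vartheta+W+(v,0,\dots,0))-\vartheta|^2
$$
is at most $4n^4\,\E|W_1^2-1|\le4n^4$ in modulus. As $\E Z=0$, the risk of $\delta(Y)$ is at most $R_0-G_*/2+2n^4\varsigma$. Let $\ve=n^{-6}/2$. By convexity, the risk of $(1-\ve)\lambda Y+\ve\delta(Y)$ is at most
$$
R_0+\varsigma(\lambda_1^2+n^{-2})-\ve G_*/2\,.
$$
Since $n^{-2}\le\lambda_2^2$ and $s\le N$, we obtain \eqref{red2}.
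\end{proof}

For explicit estimators we use a different tool. Under any $Q\in\cQ_n$ the vector $\sqrt N(\wh\theta_j)_{j\le d}$ is distributed as
\begin{equation}\label{XWZ}
X=\vartheta+W+Z\,,
\end{equation}
where $\vartheta=\sqrt N(\theta_j)_{j\le d}$, $W$ is standard Gaussian, and $Z$ is centred, square integrable and independent of $W$. Conditionally on the jumps the noise is not centred, so we rely on monotonicity instead of the conditioning used in \cite{PPP}.

\begin{lemma}\label{Le.mon}
Let $g:\bbr^d\to\bbr^d$ be bounded and Lipschitz, with $(x-x')\cdot(g(x)-g(x'))\ge0$ for all $x,x'$. Then in \eqref{XWZ} one has $\E\,(X-\vartheta)\cdot g(X)\ge\E\dv g(X)$.
\end{lemma}

\begin{proof}
Stein's identity \cite{Stein} gives $\E\,W\cdot g(X)=\E\dv g(X)$. By independence, $\E\,Z\cdot g(X)=\E\,Z\cdot\bigl(g(\vartheta+W+Z)-g(\vartheta+W)\bigr)\ge0$.
\end{proof}

\section{The improvement in the Gaussian model}\label{sec:Gau}

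In this section $1\le p\le n$, the weights lie in $[1/n,1-1/n]$, and $K$ is a nonempty compact subset of $\{|\theta|\le n^2\}$. The letter $C$ denotes absolute constants. We write
$$
L=\inf_{\theta\notin K}I(\theta)\,,\qquad M=p\ln^2n\,,\qquad\R(x)=x^{1/3}M^{2/3}+M\,.
$$
By \eqref{chain}, $L\le n^6/2$.

\subsection{Hermite expansion}

Let $(e_k)_{k\ge0}$ be the Hermite functions. They are orthonormal in $\L_2(\bbr)$, and $e_k(u)e^{u^2/2}$ is a polynomial of degree $k$. We use the following classical facts \cite{Indritz,Szego}: $|e_k|\le1$, $\int u^2e_k^2\,\d u=k+1/2$,
\begin{equation}\label{ladder}
e_k'=\sqrt{k/2}\;e_{k-1}-\sqrt{(k+1)/2}\;e_{k+1}\,,
\end{equation}
and Mehler's formula, valid for $t>0$,
\begin{equation}\label{mehler}
\sum_{k\ge0}e^{-kt}e_k(u)e_k(u')=\frac1{\sqrt{\pi(1-e^{-2t})}}
\exp\Bigl(\frac{uu'}{\sinh t}-\frac{u^2+u'^2}2\coth t\Bigr).
\end{equation}
The Cauchy--Schwarz inequality with the weight $1+u^2$ gives
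\begin{equation}\label{L1}
\Bigl(\int|e_k|\,\d u\Bigr)^2\le\pi(k+3/2)\le5(k+1)\,.
\end{equation}
For a multi-index $\alpha$ we write $e_\alpha(u)=\prod_je_{\alpha_j}(u_j)$.

Put $t_j=\arcosh(1/\lambda_j)$, $\kappa_j=\coth t_j=(1-\lambda_j^2)^{-1/2}$ and $\tau_j^2=\lambda_j/(1-\lambda_j)$. Then $n^{-1/2}\le t_j\le\ln(2n)$. We pass to the coordinates
$$
u_j=\sqrt{\kappa_j}\,\theta_j/\tau_j\,,\qquad\mbox{in which}\qquad I=\frac12\sum_{j=1}^pt_ju_j^2\,,
$$
and keep the letters $K$ and $I$. The set $\cA(\ell)=\{\alpha:\ t\cdot\alpha\le\ell\}$ has at most $(1+\ell\sqrt n)^p$ elements, which is at most $n^{Cp}$ when $\ell\le Cn^6$.

Give the $\theta_j$ independent $\cN(0,\tau_j^2)$ priors. Let $\gamma$ be the resulting density of $u$ and $q$ that of $X$. The $X_j$ have variances $1/(1-\lambda_j)\le n$, and the posterior law of $\theta_j$ is $\cN(\lambda_jX_j,\lambda_j)$. Let $\gamma(u|x)$ be the posterior density of $u$, and set
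$$
{\bf k}(u,u')=\int\gamma(u|x)\gamma(u'|x)q(x)\,\d x\,.
$$
Under the density ${\bf k}$ the pairs $(u_j,u_j')$ are independent and centred Gaussian, with variances $\kappa_j$ and correlation $\lambda_j$. Such a pair has density $(2\pi)^{-1}\exp(\kappa_j\lambda_ju_ju_j'-\kappa_j(u_j^2+u_j'^2)/2)$, and $\kappa_j\lambda_j=1/\sinh t_j$. So \eqref{mehler} gives
\begin{equation}\label{kernel}
{\bf k}(u,u')=\sum_\alpha\mu_\alpha e_\alpha(u)e_\alpha(u')\,,\qquad
\mu_\alpha=\mu_0e^{-t\cdot\alpha}\,,
\end{equation}
where $\mu_0=\prod_j\sqrt{(1-e^{-2t_j})/(4\pi)}\in[n^{-Cp},1]$. By \eqref{ladder} and \eqref{L1}, this series and its termwise derivatives converge uniformly and in $\L_1$.

\subsection{Upper bound}

\begin{proposition}\label{Pr.up}
One has $\ln G(K)\le-L+C\,\R(L)$.
\end{proposition}

\begin{proof}
Let $C_1\ge1$ be an absolute constant chosen below. If $L\le8C_1M$, the claim follows from $G(K)\le p+n^4$. Otherwise put
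$$
\varrho=(C_1M/L)^{1/3}\in[n^{-2},1/2]\,,\qquad\ell=(1-3\varrho^2)L\,,\qquad\cE=\{I<L\}\subset K\,.
$$
We construct a prior on $\cE$ for which $\lambda X$ is almost the Bayes rule.

{\em Step 1: the functions $e_\alpha$ with $\alpha\in\cA(\ell)$ are negligible outside $\cE$.}
Let $\ve=\varrho/\ln(2n)$. Apply \eqref{mehler} in each coordinate with $u=u'$ and $t=\ve t_j\in[n^{-4},\varrho]$, and keep one term of the sum. Since $\tanh x\ge x-x^3/3$ for $x\ge0$, we get
$$
e_\alpha^2(u)\le n^{Cp}\exp\Bigl(\ve\ell-\sum_ju_j^2\tanh\frac{\ve t_j}2\Bigr)
\le n^{Cp}\exp\bigl(\ve\ell-\ve(1-\varrho^2)I(u)\bigr).
$$
For $I(u)\ge L$ the last exponent is at most $-\ve\varrho^2(L+I(u))$. Therefore
$$
\sum_{\alpha\in\cA(\ell)}\int_{\cE^c}|e_\alpha|\,\d u
\le n^{Cp}e^{-\ve\varrho^2L/2}\int e^{-\ve\varrho^2I(u)/2}\,\d u\le n^{Cp-C_1p/4}\,,
$$
where $C$ does not depend on $C_1$. We fix $C_1$ so that this is at most $1/3$.

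{\em Step 2: the prior.}
Consider the linear system
$$
b_\alpha=\int_{\cE^c}e_\alpha\Bigl(1+\sum_{\alpha'\in\cA(\ell)}b_{\alpha'}e_{\alpha'}\Bigr)\d u\,,\qquad\alpha\in\cA(\ell)\,.
$$
By Step 1 its right side is a contraction with constant $1/3$ in the norm $\sum|b_\alpha|$. So there is a solution, and $\sum|b_\alpha|\le1/2$. The function $\chi=\Chi_\cE\,(1+\sum b_\alpha e_\alpha)$ lies between $1/2$ and $3/2$ on $\cE$. By orthonormality,
\begin{equation}\label{match}
c_\alpha:=\int(\chi-1)e_\alpha\,\d u=0\qquad\mbox{for }\alpha\in\cA(\ell)\,.
\end{equation}
For the other indices, $c_\alpha^2\le5^p\prod_j(\alpha_j+1)$ by \eqref{L1}. Also $\int I\gamma\,\d u=\frac12\sum t_j\coth t_j\le2M\le L/2$, so Markov's inequality gives $\int\chi\gamma\,\d u\ge1/4$.

{\em Step 3: the Bayes gain.}
Let $f(x)=\int\chi(u)\gamma(u|x)\,\d u$. Then $\nabla f(X)=\E(\chi(u)(\theta-\lambda X)\,|\,X)$. For a bounded rule $\delta(x)=\lambda x+h(x)$ we have
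$$
\int\cG(\delta,\theta)\,\chi\gamma\,\d u=\int\bigl(2h\cdot\nabla f-|h|^2f\bigr)q\,\d x\le\int\frac{|\nabla f|^2}f\,q\,\d x\,.
$$
The conditional Cauchy--Schwarz inequality gives $|\nabla f|^2\le2pf$. We use it on the set $\{f<1/2\}$, where $4(f-1)^2\ge1$. Since $\chi$ vanishes outside $K$, it follows that
\begin{equation}\label{Gbound}
\frac14\,G(K)\le2\int|\nabla f|^2q\,\d x+8p\int(f-1)^2q\,\d x\,.
\end{equation}
By \eqref{kernel} the last integral equals $\sum\mu_\alpha c_\alpha^2$. Further,
$$
\partial_{x_j}\gamma(u|x)=-\frac{\lambda_j\sqrt{\kappa_j}}{\tau_j}\,\partial_{u_j}\gamma(u|x)
\quad\mbox{and}\quad\frac{\lambda_j^2\kappa_j}{\tau_j^2}\le1\,.
$$
Differentiate \eqref{kernel} in $u_j$ and $u_j'$, and use \eqref{ladder} and $e^{t_j}\le2n$. This gives
$$
\int(\partial_jf)^2q\,\d x\le\sum_\alpha\mu_\alpha\Bigl(\int(\chi-1)\,\partial_je_\alpha\,\d u\Bigr)^2
\le3n\sum_\alpha(\alpha_j+1)\mu_\alpha c_\alpha^2\,.
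$$
Let $\eta=1/(1+\ell)$. From \eqref{match} and \eqref{Gbound} we obtain
\begin{align*}
G(K)&\le n^{Cp}\sum_{t\cdot\alpha>\ell}e^{-t\cdot\alpha}\prod_j(\alpha_j+1)^2\\
&\le n^{Cp}e^{-(1-\eta)\ell}\prod_j\sum_{k\ge0}(k+1)^2e^{-\eta t_jk}\le n^{Cp}e^{-\ell}\,.
\end{align*}
It remains to note that $L-\ell=3C_1^{2/3}L^{1/3}M^{2/3}$.
\end{proof}

\subsection{Lower bound}

Let $C_0$ be the absolute constant of Lemma \ref{Le.A}.

\begin{proposition}\label{Pr.low}
{\rm(i)} If $K$ is convex, then $\ln G(K)\ge-L-C\,\R(L)$.

{\rm(ii)} If $I(\zeta)\le n^6$ and $K$ does not meet the set $\{u:\,|u-\zeta|^2\le C_0p+1\}$, then
$\ln G(K)\ge-I(\zeta)-C\,\R(I(\zeta))$.
\end{proposition}

\begin{proof}
{\em Step 1: duality.}
The probability measures $\nu$ on $K$ form a weakly compact convex set. On rules with $|\delta|\le n^2$, the integral $\int\cG(\delta,\theta)\,\nu(\d\theta)$ is concave in $\delta$, and it is affine and continuous in $\nu$. By the minimax theorem \cite{Fan}, the supremum in $\delta$ and the infimum in $\nu$ can be exchanged.

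Let $f_\nu q$ be the density of $X$ under the prior $\nu$. The posterior mean is $\lambda X+\nabla\ln f_\nu(X)$, so
$$
G(K)=\inf_\nu\,4\int|\nabla\sqrt{f_\nu}|^2q\,\d x\,.
$$
Put $H_\nu^2=\int(\sqrt{f_\nu}-1)^2q\,\d x$. The variance of $\sqrt{f_\nu}$ under $q$ is at least $H_\nu^2/2$. The Gaussian Poincar\'e inequality for $q$ holds with constant $n$. Hence
\begin{equation}\label{hell}
G(K)\ge\frac2n\,\inf_\nu H_\nu^2\,.
\end{equation}
We shall bound $H_\nu$ from below by one test function for all $\nu$.

{\em Step 2: a polynomial which is nonnegative on $K$ and has negative mean.}
Let $\varphi$ be the standard normal density on $\bbr^p$. With the polynomials of Lemma \ref{Le.A} put $R_\zeta(u)=\prod_jR_{\zeta_j}(u_j)$. Then $R_\zeta\varphi$ is a product density with mean $\zeta$ and coordinate variances at most $C_0$. In case (ii) set
$$
P(u)=\bigl(|u-\zeta|^2-C_0p-1\bigr)R_\zeta(u)\,.
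$$
In case (i) choose $\zeta^0\notin K$ with $I(\zeta^0)\le L+1$, and a unit vector $v$ such that $v\cdot(u-\zeta^0)\ge0$ on $K$. Let $\zeta=\zeta^0-n^{-4}v$, so that $I(\zeta)\le L+3$, and set
$$
P(u)=n^4\,v\cdot(u-\zeta^0)\,R_\zeta(u)\,.
$$
In both cases
\begin{equation}\label{Pprop}
P\ge0\ \mbox{ on }K\,,\qquad\int P\varphi\,\d u\le-1\,,\qquad\int|P|\varphi\,\d u\le Cn^4\,.
\end{equation}
Every monomial $u^\alpha$ of $P$ satisfies $t\cdot\alpha\le\ell$, where
$$
\ell=I(\zeta)+C\sum_jt_j\bigl(1+|\zeta_j|^{2/3}\bigr)\le I(\zeta)+C\,\R(I(\zeta))\,.
$$
The last step uses H\"older's inequality and $\sum t_j\le2M$. Consequently $P\varphi=\sum_{\alpha\in\cA(\ell)}b_\alpha e_\alpha$ with $|b_\alpha|\le Cn^4$.

{\em Step 3: the test function.}
Let $\psi_\alpha(x)=\int e_\alpha(u)\gamma(u|x)\,\d u$. Then $|\psi_\alpha|\le1$, and \eqref{kernel} gives
$$
\E_\theta\psi_\alpha(X)=\frac{\mu_\alpha e_\alpha(u)}{\gamma(u)}\,,\qquad
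\int\psi_\alpha\psi_{\alpha'}\,q\,\d x=\mu_\alpha\Chi_{\{\alpha=\alpha'\}}\,.
$$
Put $\psi=\sum b_\alpha\mu_\alpha^{-1}\psi_\alpha$, so that $\E_\theta\psi(X)=P(u)\varphi(u)/\gamma(u)$. By \eqref{Pprop}, $\int\psi f_\nu q\,\d x\ge0$ and $\int\psi q\,\d x\le-1$. Both
$$
\sup|\psi|\le\sum|b_\alpha|/\mu_\alpha\qquad\mbox{and}\qquad\int\psi^2q\,\d x=\sum b_\alpha^2/\mu_\alpha
$$
are at most $D=n^{Cp}e^\ell$. Writing $f_\nu-1=2(\sqrt{f_\nu}-1)+(\sqrt{f_\nu}-1)^2$, we find
$$
1\le\int\psi\,(f_\nu-1)\,q\,\d x\le2\sqrt D\,H_\nu+DH_\nu^2\,.
$$
Thus $H_\nu^2\ge1/(6D)$ for every $\nu$, and \eqref{hell} gives both assertions.
\end{proof}

\section{Proofs}\label{sec:Prf}

\subsection{Proof of Theorems \ref{Th1} and \ref{Th2}}

The infimum of $I$ outside $\sqrt sK_\Theta$ is $sJ(\lambda,\Theta)$. Both upper bounds follow from \eqref{red1} and Proposition \ref{Pr.up}. In Theorem \ref{Th1} we also use $M=o(N)$, which holds by \eqref{bounds}. The lower bound in Theorem \ref{Th2} follows from \eqref{red2} and Proposition \ref{Pr.low}\,(i), because $s\le N$ and $x+C\,\R(x)$ is increasing.

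For the lower bound in Theorem \ref{Th1} fix $\theta^0\notin K_\Theta$. This set is closed, so in the coordinates $u$ the distance from $\sqrt s\,\theta^0$ to $\sqrt sK_\Theta$ is a fixed positive multiple of $\sqrt s$. In \eqref{red2} we have $s\ge\sqrt n$. Hence for large $n$ Proposition \ref{Pr.low}\,(ii) applies to all these $s$ and gives $\ln G_*\ge-NI(\theta^0)-o(N)$. It remains to take the infimum of $I(\theta^0)$. \qed

\subsection{Proof of Corollary \ref{Co}}

In both cases $1-\lambda_1=\omega^{-\beta}\ge1/n$ and $\lambda_p\ge1/\omega\ge1/n$ for large $n$, so Theorem \ref{Th2} applies. The function $\Upsilon$ is decreasing, $\Upsilon(0+)=\infty$, and $\Upsilon(1-x)\sim x/2$ as $x\to0$. Therefore $J(\lambda,\Theta_r)=r^2\Upsilon(\lambda_1)\sim r^2/(2\omega^\beta)$.

Next, $J(\lambda,W_{k,r})=r\min_j\Upsilon(\lambda_j)/a_j$, where $a_j\sim(\pi j)^{2k}$ and $a_j/j^{2k}$ is bounded. For $\beta<2k$ the continuous function $x^{-2k}\Upsilon(1-x^\beta)$ tends to infinity at both ends of $(0,1)$. Hence $(\pi\omega)^{2k}J(\lambda,W_{k,r})/r$ tends to its minimum. In each case the condition on $\omega$ means that $M=o(L)$. \qed

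\subsection{Proof of Theorem \ref{Th3}}

We have to show that $N\Delta_n\sim4\jj_d^2/A^2$. Note that $A\to\infty$.

{\em Upper bound.}
By \eqref{red1} it suffices to consider rules with $|\delta|\le A$ in the Gaussian model on $\{|\theta|\le A\}$. Fix $\ve\in(0,1)$. Let $U$ be the normalized first Dirichlet eigenfunction of the ball of radius $\sqrt{1-\ve}\,A$ in $\bbr^d$. Give $\theta'=(\theta_j)_{j\le d}$ the prior density $U^2$. Independently, give the coordinates of $\theta''=(\theta_j)_{j>d}$ independent $\cN(0,\lambda_j/(1-\lambda_j))$ priors.

The linear rule is Bayes for $\theta''$. So, by Brown's identity, the average gain of any rule is at most the Fisher information of $(X_j)_{j\le d}$. Convolution does not increase Fisher information, and hence the average gain is at most
$$
4\int|\nabla U|^2=\frac{4\jj_d^2}{(1-\ve)A^2}\,.
$$
If $T=0$, the prior is carried by the ball. Otherwise $\E\exp(|\theta''|^2/(4T))\le\sqrt2$, so that
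$$
\P(|\theta|>A)\le\sqrt2\,e^{-\ve A^2/(4T)}\,,
$$
which decreases faster than any power of $A$. Everywhere $\cG(\delta,\theta)\ge-(A+|\theta|)^2$, and $\E(A+|\theta|)^4=O(A^4)$. Thus the event $\{|\theta|>A\}$ lowers the average gain by $o(A^{-2})$ at most. Letting $\ve\to0$ gives the upper bound.

{\em Lower bound.}
Put $x_0=A+3$ and $B=x_0+\jj_d^2/d$, so that $B\sim A$. Let $U(s)=s^{1-d/2}J_{d/2-1}(\jj_ds/B)$, and let $\jj_d=j_1<j_2<\dots$ be the positive zeros of $J_{d/2-1}$. The product formula for the Bessel function \cite[Chapter XV]{Watson} shows that
$$
\rho(s):=-\frac{2U'(s)}{U(s)}=\sum_{i\ge1}\frac{4s}{(j_iB/\jj_d)^2-s^2}
$$
is nonnegative and increasing on $[0,B)$. Rayleigh's identity $\sum j_i^{-2}=1/(2d)$ gives
$$
\rho(x_0)\le\frac{2x_0\,\jj_d^2}{d(B^2-x_0^2)}\le1\,.
$$
Define on $\bbr^d$
$$
g_1(x)=\rho(\min(|x|,x_0))\,\frac x{|x|}\,,\qquad g_2(x)=\Chi_{\{|x|>x_0\}}\,\frac x{|x|}\,.
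$$
The field $g_1$ is bounded and Lipschitz, and it is the gradient of a convex function.

In the notation \eqref{XWZ}, replace $X$ by $X-g_1(X)-g_2(X)$ and keep the other coefficients of $\wh S_\lambda$. By Lemma \ref{Le.mon}, $N$ times the reduction of the risk is at least $\E\,\Gamma(X)$, where
$$
\Gamma(x)=2\dv g_1(x)+2(x-\vartheta)\cdot g_2(x)-|g_1(x)+g_2(x)|^2\,.
$$
The function $U(|x|)$ is an eigenfunction of the Laplacian with eigenvalue $-\jj_d^2/B^2$. Hence $\Gamma(x)=4\jj_d^2/B^2$ for $|x|<x_0$. For $|x|>x_0$ and $|\vartheta|\le A$ we have $\Gamma(x)\ge6-4=2$, which exceeds $4\jj_d^2/B^2$ for large $n$. So $N\Delta_n\ge4\jj_d^2/B^2$. \qed

\subsection{Proof of Theorem \ref{Th4}}

Write $\lambda$ for $\lambda_1$ and put $A=r\sqrt N$. If $\os=\us$, then $N\Delta_n^\circ=G([-A,A])$, and Propositions \ref{Pr.up} and \ref{Pr.low} with $p=1$ give the first limit.

For the second limit we use \eqref{XWZ} with $d=1$ and $|\vartheta|\le A$. The gain of the rule $\lambda X-g(X)$ is
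\begin{equation}\label{gain1}
\E\bigl(2(\lambda X-\vartheta)g(X)-g^2(X)\bigr)\,.
\end{equation}

{\em Lower bound.}
Let
$$
x_0=(A+4)/\lambda\,,\qquad F(x)=e^{(1-\lambda)x^2/2}\,,\qquad\eta=\frac1{x_0^2F(x_0)}\,.
$$
Put $g_1(x)=\eta xF(x)$ on $[-x_0,x_0]$ and $g_1(x)={\rm sign}(x)/x_0$ elsewhere. Put $g_2(x)={\rm sign}(x)\Chi_{\{|x|>x_0\}}$ and $g=g_1+g_2$. Lemma \ref{Le.mon} applies to $g_1$, so \eqref{gain1} is at least $\E\,\Gamma(X)$ with
$$
\Gamma=2g_1'-2(1-\lambda)xg_1+2(\lambda x-\vartheta)g_2-(g_1+g_2)^2\,.
$$
For $|x|<x_0$ we have $\Gamma=2\eta F-\eta^2x^2F^2\ge\eta$. For $|x|>x_0$ we have
$$
\Gamma\ge2(\lambda-1/x_0)|x|-2A-4\ge2\ge\eta\,.
$$
Therefore, for every $n$ and every $\lambda\in(0,1)$,
\begin{equation}\label{explicit}
N\Delta_n^\circ\ge\frac{\lambda^2}{(A+4)^2}\exp\Bigl(-\frac{1-\lambda}{2\lambda^2}(A+4)^2\Bigr).
\end{equation}

{\em Upper bound.}
We put a prior on the signal and the noise law together. Let
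$$
a=\frac{1-\lambda}\lambda\,,\qquad B=A-1\,,\qquad s_0=\max\bigl(1,(\os/\us-1)^{-1/2}\bigr)\,.
$$
By assumption $s_0=o(A)$. Let $(\zeta_t)$ be the standard gamma process, for which $\zeta_1$ is exponential with mean one. For $s\ge s_0$ take $\sigma_1^2=\us$ and
$$
\sigma_2z_t=\pm\frac n{s\sqrt N}\Bigl(\zeta_{t/n}-\frac tn\Bigr).
$$
Then $\sigma_2^2=\us/s^2\le\os-\us$, so this noise law is in $\cQ_n$. In \eqref{XWZ} it gives $Z=\pm(\zeta_1-1)/s$.

Define $b(s)=c\,s^{1/\lambda}\exp(aBs-s^2/2)$, with $c$ chosen so that $\int_{s_0}^\infty b\,\d s=e^{-aB^2/2}$. The prior is the sum of two finite measures.
\begin{itemize}
\item Under the first, $Z=0$ and $\vartheta$ has density $e^{-a\vartheta^2/2}$ on $[-B,B]$.
\item Under the second, for each sign and each $s\ge s_0$, the parameter $\vartheta=\pm(B+1/s)$ with the noise $Z=\pm(\zeta_1-1)/s$ has mass $s^{-1}b(s)\,\d s$.
\end{itemize}
Always $|\vartheta|\le A$, and the total mass stays bounded away from zero as $n\to\infty$.

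Under this measure $V=\vartheta+Z$ has an even, absolutely continuous density $\rho$, given by
$$
\rho(v)=e^{-av^2/2}\quad(|v|\le B)\,,\qquad\rho(B+y)=\int_{s_0}^\infty e^{-sy}b(s)\,\d s\quad(y\ge0)\,.
$$
Let $m(v)=\rho(v)\E(\vartheta\,|\,V=v)$ and $D=\lambda(v\rho-\rho')-m$. The function $D$ is odd. It vanishes on $(-B,B)$, because $\lambda(1+a)=1$. For $v=B+y>B$, integration by parts in $s$ gives
$$
v\rho(v)-\rho'(v)=b(s_0)e^{-s_0y}+\int_{s_0}^\infty e^{-sy}\bigl((B+s)b(s)+b'(s)\bigr)\d s\,.
$$
By the choice of $b$ we have $\lambda((B+s)b+b')=(B+1/s)b$. Hence $\lambda$ times the last integral is $m(v)$, and
$$
D(B+y)=\lambda\,b(s_0)\,e^{-s_0y}\,.
$$

Let $\varphi$ be the standard normal density on $\bbr$. Then $X$ has density $\rho*\varphi$, and $x\,(\rho*\varphi)(x)=((v\rho-\rho')*\varphi)(x)$. Projecting the rule on $[-A,A]$, we may assume that $|g(x)|\le A+|x|$. The integral of \eqref{gain1} against the prior is then
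$$
\int\bigl(2g\,(D*\varphi)-g^2\,(\rho*\varphi)\bigr)\d x
\le2\int(A+|x|)\,(|D|*\varphi)\,\d x\le4(2A+1)\,b(s_0)\,.
$$
For large $n$ we have $s_0\le aB$, so $\int_{s_0}^\infty b\,\d s\ge c\,e^{a^2B^2/2}$. It follows that
$$
b(s_0)\le s_0^{1/\lambda}\exp\Bigl(aBs_0-\frac{a+a^2}2B^2\Bigr)
=\exp\Bigl(-\frac{1-\lambda}{2\lambda^2}A^2+o(A^2)\Bigr).
$$
This matches \eqref{explicit}. Only laws with $\sigma_1^2=\us$ were used in the prior, which proves the last assertion as well. \qed

\begin{remark}
Take $\lambda=1-\omega^{-\beta}$ in \eqref{explicit}. One sees that the rate in Corollary \ref{Co}\,(i) is attained by the explicit correction $g_1+g_2$, which uses $\wh\theta_1$ only.
\end{remark}

\section{Conclusion}

The uniform improvement of \cite{PPP} is asymptotically optimal for the weights used there, with fixed parameters, and it rests on the unit weights. For fixed weights in $(0,1)$ and a bounded set containing a neighbourhood of zero, only an exponentially small improvement is possible. Under $\H_1)$ and $\H_2)$ its exponent is determined by the quadratic form $\sum\Upsilon(\lambda_j)\theta_j^2$, whatever the shape of the set. For convex sets this remains true in growing dimension as long as $p\ln^2n$ is small compared with the exponent.

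We have not treated data-driven weights, or dimensions comparable with the exponent. The exponent under jumps also remains open for estimators restricted to functions of several Fourier coefficients.

\appendix
\section{Appendix}

Here $\varphi$ is the standard normal density on $\bbr$.

\begin{lemma}\label{Le.A}
There is an absolute constant $C_0$ with the following property. For every $\zeta\in\bbr$ there is a polynomial $R_\zeta\ge0$ of degree at most $\zeta^2/2+C_0(1+|\zeta|^{2/3})$ such that $R_\zeta\varphi$ is a probability density with mean $\zeta$ and variance at most $C_0$.
\end{lemma}

\begin{proof}
We use the interpolation polynomials of Gauss quadrature. Let $h_m$ be the orthonormal polynomials for the weight $\varphi$, and let $x_m$ be the largest zero of $h_m$. By \cite[Sections 3.3 and 6.32]{Szego},
\begin{equation}\label{zeros}
0=x_1<x_2<\dots\qquad\mbox{and}\qquad x_m=2\sqrt m+O(m^{-1/6})\,.
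\end{equation}
The polynomial $Q_m(u)=h_m(u)/(u-x_m)$ has degree $m-1$, so $h_m$ is orthogonal to $Q_m$ and to $Q_m'$. Since $h_m'Q_m=Q_m^2+h_mQ_m'$, integration by parts gives
$$
\int Q_m^2\varphi=\int h_m'Q_m\varphi=\int h_m(uQ_m-Q_m')\varphi=\int h_m^2\varphi=1\,.
$$
Moreover,
$$
\int(u-x_m)Q_m^2\varphi=\int h_mQ_m\varphi=0\,,\qquad\int(u-x_m)^2Q_m^2\varphi=1\,.
$$
Thus $Q_m^2\varphi$ is a density with mean $x_m$ and variance one.

By symmetry we may assume that $\zeta\ge0$. Choose $m$ with $x_m\le\zeta<x_{m+1}$, and let $R_\zeta$ be the convex combination of $Q_m^2$ and $Q_{m+1}^2$ for which the mean is $\zeta$. The variance is at most $1+(x_{m+1}-x_m)^2/4$, which is bounded by \eqref{zeros}. The degree is at most $2m$. Finally, \eqref{zeros} gives $2m\le\zeta^2/2+Cm^{1/3}$ and $m\le C(1+\zeta^2)$.
\end{proof}

\end{document}
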